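# THE EXACT MINIMAX ERROR OF SMOOTH CONVEX STOCHASTIC APPROXIMATION ABOVE A SHARP NOISE THRESHOLD

Claude

*Autonomous unpublished manuscript*

A convex function with an $L$-Lipschitz gradient and a minimizer of norm at most $R$ is to be minimized from $N$ unbiased gradient observations of variance at most $\sigma^2$. The dimension is unrestricted. We prove that no algorithm guarantees an expected error below

$$V_N=\max_{s\ge0}\Big\{Rs-\frac{\sigma^2}{2L}\,\Phi^N\Big(\frac{s^2}{\sigma^2}\Big)\Big\},$$

where $\Phi^N$ is the $N$-th iterate of $\Phi(z)=z+z^2$. The minimax error equals $V_N$ if and only if $LR/\sigma\le R_N$, for a threshold satisfying $R_N^2\ge2N$ and $R_N^2/N\to4$. It is then attained by ordinary stochastic approximation with suitable gains. For $C_0\sqrt N\le LR/\sigma\le N^{3/2}/C_0$, with an absolute constant $C_0$, the minimax error exceeds $V_N$ by a term of exact order $LR^2N^{-2}\log(\sigma N^{3/2}/LR)$.

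## 1. INTRODUCTION

Markl [1] argued that a recursive estimator should be judged by its accuracy after finitely many observations, and he computed the best gains for two linear estimators. A related gain law for the Kaczmarz method is derived in [2]. Such results optimize within one recursion. They leave open the larger question: what is the least error that *any* procedure can guarantee after $N$ observations, and when is control of a scalar gain enough to reach it?

We study this question for smooth convex minimization with gradient noise of bounded variance. The minimax error is known to be of order $LR^2/N^2+\sigma R/\sqrt N$, as long as this is at most $LR^2$ [3, 4]. Without noise its exact value was found by Kim and Fessler [5] and Drori [6]. With noise, Grimmer and Shen [7] recently computed the exact worst case of stochastic gradient descent with gains up to $3/(2L)$, and the best gains when the noise is large enough. Condat and Richtárik [8] extended this to the proximal method. These exact results again concern a single recursion. To our knowledge, the exact minimax error over all algorithms has not been determined for $\sigma>0$.

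We determine it whenever $LR/\sigma\le R_N$, and in particular for every $N\ge L^2R^2/(2\sigma^2)$. In this range momentum, averaging, randomization, unlimited memory and exact function values give no improvement over a predetermined scalar gain. We show that the formula fails for every $LR/\sigma>R_N$. In the range stated in the abstract we find the order of the discrepancy. It contains a logarithm, so no algorithm has a guarantee $\sigma R/\sqrt N+CLR^2/N^2$ with an absolute constant $C$.

The upper bound in the exact range is in substance that of [7, 8]. The main new tool is a lower bound for arbitrary algorithms. It borrows the placement of noise in fresh coordinates from [7], smoothed maxima and orthogonality conditions from [6, 10], and random rotations with dead zones from [9].

Section 2 fixes the model and Section 3 treats the scalar gain. The general lower bound is proved in Section 4. The main results are in Sections 5 and 6, and Section 7 covers two other kinds of oracle.

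## 2. THE OPTIMIZATION MODEL

Let $L,R,\sigma>0$ and $N\ge1$. The unknown function $f:\mathbb R^n\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$ with $|x^*|\le R$. For $t=0,\dots,N-1$ an algorithm chooses $x_t$ and receives

$$o_t=\nabla f(x_t)+\eta_t,\qquad \mathsf E\{\eta_t\mid\mathcal F_t\}=0,\qquad \mathsf E\{|\eta_t|^2\mid\mathcal F_t\}\le\sigma^2. \tag{2.1}$$

Here $\mathcal F_t$ is generated by the earlier noises and the internal randomness of the algorithm. The algorithm then outputs $x_N$. Each $x_t$ may be any measurable function of that randomness, the earlier answers, and the exact values of $f$ at the earlier queries. Our upper bounds do not use these values. The minimax error is

$$M_N=\sup_n\ \inf_{\text{algorithm}}\ \sup_{f,\ \text{noise}}\ \mathsf E\{f(x_N)-f^*\}.$$

Replacing $f(x)$ by $(L/\sigma^2)f(\sigma x/L)$ shows that $M_N(L,R,\sigma)=(\sigma^2/L)M_N(1,LR/\sigma,1)$. The same relation holds for $V_N$. **Unless $L$ and $\sigma$ are displayed, we take $L=\sigma=1$.**

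For $s>0$ put

$$G_0=s^2,\quad G_{t+1}=\Phi(G_t),\quad T_t=\prod_{j=t}^{N-1}(1+2G_j),\quad \kappa_t=T_{t+1}G_t,\quad \gamma=T_0G_0, \tag{2.2}$$

with $T_N=1$. The numbers $\kappa_t$ will be the gains. Note that $T_t=T_{t+1}+2\kappa_t$.

**Lemma 2.1.** The following relations hold:

$$\frac1{G_0}=\frac1{G_N}+\sum_{t<N}\frac1{1+G_t},\qquad 0\le N+\frac1{G_N}-\frac1{G_0}\le\log\frac{G_N}{G_0}, \tag{2.3}$$

$$\gamma=G_N+\sum_{t<N}\frac{\kappa_t^2}{T_{t+1}},\qquad \kappa_t\ge(1+G_t)\kappa_{t+1}, \tag{2.4}$$

$$e^{-G_N}G_N^2\le T_tG_t^2\le G_N^2\qquad(0\le t\le N). \tag{2.5}$$

The maximum defining $V_N$ is attained at the unique $s$ with $sT_0=R$. This $s$ increases with $R$, and for it

$$\gamma=Rs,\qquad V_N=\gamma-\frac{G_N}2=\frac{R^2}{2T_0}+\sum_{t<N}\frac{\kappa_t^2}{2T_{t+1}}. \tag{2.6}$$

*Proof.* For (2.3), sum the identities $1/G_t-1/G_{t+1}=1/(1+G_t)$ and use $G_t/(1+G_t)\le\log(G_{t+1}/G_t)$.

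For (2.4), use $T_tG_t-T_{t+1}G_{t+1}=T_{t+1}G_t^2$ and $\kappa_t/\kappa_{t+1}=(1+2G_{t+1})/(1+G_t)$.

Passing from $t$ to $t+1$ multiplies $T_tG_t^2$ by $(1+G_t)^2/(1+2G_t)\in[1,1+G_t^2]$. Since $\sum_{t<N}G_t^2\le G_N$, this gives (2.5).

Finally, the derivative of $Rs-G_N/2$ is $R-sT_0$, and $sT_0$ increases from $0$ to $\infty$. Together with (2.4) this proves the rest. □

From now on $s$ and $R$ are tied by $sT_0=R$.

## 3. CONTROL OF THE APPROXIMATION PROCESS

Consider the process

$$x_0=0,\qquad x_{t+1}=x_t-\kappa_to_t. \tag{3.1}$$

Following [7, 8], we measure its state by the Moreau envelope

$$f_\tau(x)=\min_y\Big\{f(y)+\frac{|x-y|^2}{2\tau}\Big\},\qquad f_0=f.$$

The function $f_\tau$ has minimum $f^*$ at $x^*$, and its gradient is $1/(1+\tau)$-Lipschitz [8, Lemma 3.1]. The next lemma is the smooth case of [8, Lemma 3.2].

**Lemma 3.1.** If $0<2\kappa\le\tau$ and $\kappa+\kappa/\tau\le2$, then $f_{\tau-2\kappa}(x-\kappa\nabla f(x))\le f_\tau(x)$.

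*Proof.* Let $p$ and $u$ be the minimizing points in the envelopes on the right and on the left, respectively. Put $a=\nabla f(p)$, $b=\nabla f(u)$, $g=\nabla f(x)$ and $\vartheta=\kappa/\tau$. Then $x-p=\tau a$ and $x-u=\kappa g+(\tau-2\kappa)b$. Add the inequalities

$$f(y)-f(z)\ge\langle\nabla f(z),y-z\rangle+\tfrac12|\nabla f(y)-\nabla f(z)|^2$$

for $(y,z)=(p,u),(x,u),(p,x)$, with weights $1-\vartheta,\vartheta,\vartheta$. The difference of the two envelopes is then bounded as follows:

$$f(p)-f(u)+\frac\tau2|a|^2-\frac{\tau-2\kappa}2|b|^2\ \ge\ \frac{1+\tau}2\,|a-b-\vartheta(g-b)|^2+\frac\vartheta2(2-\vartheta-\kappa)|g-b|^2\ \ge0.\qquad□$$

For $\kappa=\kappa_t$ and $\tau=T_t-1\ge 2\kappa_t$, the condition of the lemma is equivalent to

$$X_t:=\kappa_t+2/T_t\le2. \tag{3.2}$$

It holds automatically if $\kappa_t\le3/2$. Under (3.2), Lemma 3.1, the smoothness of the envelope and (2.1) give the state inequality

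$$\mathsf E f_{T_{t+1}-1}(x_{t+1})\le\mathsf E f_{T_t-1}(x_t)+\frac{\kappa_t^2}{2T_{t+1}}. \tag{3.3}$$

**Lemma 3.2.** There is a unique value $R=R_N$ for which $X_0=2$. If $R\le R_N$, then (3.2) holds for all $t<N$. If $R>R_N$, then $X_0>2$. Moreover $R_N^2\ge2N$ and $R_N^2/N\to4$.

*Proof.* The gain $\kappa_0$ increases from $0$ to $\infty$ with $s$, and $X_0<2$ while $\kappa_0<3/2$. The ratio $\kappa_0/T_0=G_0/(1+2G_0)$ also increases, so

$$\frac{dX_0}{ds}\ge\Big(\kappa_0-\frac2{T_0}\Big)\frac{d\log T_0}{ds}.$$

This is positive when $\kappa_0\ge3/2$, because then $T_0\ge4$. The assertions about $X_0$ follow.

Suppose $X_t\le2$. If $\kappa_{t+1}\le3/2$, then $X_{t+1}\le2$. Otherwise $T_t\ge4$, and by (2.4)

$$\kappa_t-\kappa_{t+1}\ge\tfrac32G_t\ge\frac{4G_t}{T_t}=\frac2{T_{t+1}}-\frac2{T_t}.$$

Again $X_{t+1}\le2$.

Next choose $s$ so that $\gamma=2$. By (2.4), $G_N\le2$, and hence $G_t\le1$ for $t<N$. Thus $X_0=2/(1+2G_0)+G_0\le2$, while (2.3) gives $R^2=4/G_0\ge2N$. So $R_N^2\ge 2N$.

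Finally let $R=R_N$ and $N\to\infty$. Since $G_{N-1}=\kappa_{N-1}\le\kappa_0<2$, we have $G_N<6$, and $G_0\le3/N$ by (2.3). As $T_0\ge\kappa_0/G_0\to\infty$, we get $\kappa_0\to2$ and $\gamma=\kappa_0(1+2G_0)\to2$. By (2.5), $1/G_N\le(\gamma G_0)^{-1/2}=o(1/G_0)$. Therefore (2.3) yields $NG_0\to1$, and $R_N^2=\gamma^2/G_0\sim4N$. □

**Theorem 3.1.** If $R\le R_N$, the process (3.1) satisfies $\mathsf E\{f(x_N)-f^*\}\le V_N$.

*Proof.* Sum (3.3), use $f_{T_0-1}(0)-f^*\le R^2/(2T_0)$, and apply (2.6). □

## 4. A LOWER BOUND FOR ARBITRARY ALGORITHMS

The idea is to build, from the noise that actually occurred, an affine minorant of $f$ whose slope is nearly orthogonal to everything the algorithm has seen. The algorithm cannot descend along that minorant.

Let $\theta,d_0,\dots,d_N$ be vectors of a Euclidean space, and put $d_{N+1}=0$. For $j\le i$ define recursively

$$B_{ij}=\langle d_i,d_j\rangle+\sum_{k<j}B_{ik}B_{jk},\qquad c_{ij}=B_{ij}-B_{i+1,j},\qquad\gamma_i=\langle d_i,\theta\rangle. \tag{4.1}$$

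Then $B_{N+1,j}=0$, and

$$c_{ij}=\langle d_i-d_{i+1},d_j\rangle+\sum_{k<j}c_{ik}B_{jk}. \tag{4.2}$$

**Theorem 4.1.** Suppose that $|\theta|\le R$ and

- (a) $\langle d_i-d_{i+1},d_j\rangle\ge0$ for $j\le i\le N$;
- (b) $c_{i0}\le c_{i1}\le\dots\le c_{ii}$ for $i\le N$;
- (c) $\gamma_i-\gamma_{i+1}\ge c_{ii}$ for $i<N$.

Then $M_N\ge\gamma_N-B_{NN}/2$.

*Proof.* By (a) and induction, all $B_{ij}$ and $c_{ij}$ are nonnegative.

*1) The function.* Adjoin orthonormal vectors $e_0,\dots,e_{N-1}$ orthogonal to the given ones. Regard the resulting space as $\mathbb R^m\subset\mathbb R^n$. Fix $\delta>0$, put $K=\max_i\big(|d_i-d_{i+1}|+2\sum_{j\le i}c_{ij}\big)$, and define

$$\varphi_i(y)=\langle d_i,y+\theta\rangle+\sum_{j<i}B_{ij}\big(|\langle e_j,y\rangle|-\delta\big)_+-iK\delta .$$

Let $\Lambda>0$ be a common Lipschitz constant of these convex functions, and put

$$\psi_t(y)=\max\{0,\ 2\Lambda(|y|-R),\ \varphi_0(y),\dots,\varphi_t(y)\},\qquad f(x)=\min_y\{\psi_N(y)+\tfrac12|x-y|^2\}.$$

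Then $f$ is convex, $\nabla f$ is $1$-Lipschitz, and $f^*=f(-\theta)=0$. Also $\nabla f(x)=x-y$ for the minimizing point $y$.

Let $\rho=3R+2\Lambda$ and suppose $|x|>\rho$. The point $y=(1-2\Lambda/|x|)x$ minimizes $2\Lambda(|y|-R)+|x-y|^2/2$. It satisfies $|y|>3R$, so $\varphi_i(y)\le\Lambda(|y|+R)\le2\Lambda(|y|-R)$. It is therefore the minimizing point for $f(x)$, and

$$\nabla f(x)\text{ is a multiple of }x,\qquad f(x)\ge4\Lambda R\ge\gamma_N\qquad(|x|>\rho). \tag{4.3}$$

*2) The rotation.* Let $U$ be a uniformly distributed orthogonal $n\times n$ matrix, and let $\zeta_t$ be independent random signs. Run the algorithm on $f\circ U^{\mathrm T}$ with noise $\eta_t=\zeta_tUe_t$. For each fixed $U$ this is an admissible problem.

Condition on the signs and on the internal randomness of the algorithm. Each call evaluates first $U^{\mathrm T}$ and then $U$ at a vector determined by the earlier evaluations. By induction and the invariance of Haar measure, $U$ remains, conditionally on these evaluations, a uniformly distributed isometry between the orthogonal complements of the vectors involved so far.

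From now on $x_t,o_t$ denote the queries and answers multiplied by $U^{\mathrm T}$. Let $\mathcal K_t=\operatorname{span}\{x_l,o_l:l<t\}$. Then $x_t\in\mathcal K_t+\mathbb Rq_t$, where $q_t$ is either zero or conditionally uniform on the unit sphere of $\mathcal K_t^\perp$. We take $q_t=0$ when $x_t\in\mathcal K_t$, so the nonzero $q_t$ are orthonormal. If $\Pi$ is the projector onto $\mathbb R^m$, then

$$\mathsf E\sum_{t\le N}|\Pi q_t|^2\le\frac{(N+1)m}{n-2N}.$$

Put $\omega=\min\{1/2,\delta/(2\rho)\}$. The event $\sum_t|\Pi q_t|^2\le\omega^2$ has probability tending to one as $n\to\infty$, uniformly over algorithms. We work on this event.

*3) The induction hypothesis.* Let $\mathcal C_t$ be the convex hull of $0$ and all vectors $d_j+\sum_{k<j}b_ke_k$ with $j\le t$ and $|b_k|\le B_{jk}$. We shall prove that

$$o_l=\beta_lx_l+v_l+\zeta_le_l,\qquad \beta_l\in\mathbb R,\quad v_l\in\mathcal C_l. \tag{4.4}$$

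Assume this for $l<t$, where $t\le N$, and let $\mathcal S_t=\operatorname{span}\{v_l+\zeta_le_l:l<t\}\subset\mathbb R^m$. Then $x_t=q+z$ with $q\in\operatorname{span}\{q_0,\dots,q_t\}$ and $z\in\mathcal S_t$. We have $|\Pi q|\le\omega|q|$ and $(I-\Pi)q=(I-\Pi)x_t$, so $|q|\le2|x_t|$. Consequently

$$|\langle w,x_t\rangle|\le\delta|w|\qquad\text{if } w\in\mathbb R^m,\ w\perp\mathcal S_t,\ |x_t|\le\rho. \tag{4.5}$$

This applies in particular to $w=e_l$ with $l\ge t$.

For $t\le i\le N$ define

$$w_{i,0}=d_i-d_{i+1},\qquad w_{i,l+1}=w_{i,l}-\zeta_l\langle w_{i,l},v_l\rangle e_l\quad(l<t).$$

Since $v_l\perp e_k$ for $k\ge l$, we have $w_{i,t}\perp\mathcal S_t$. Moreover, for $l\le t$,

$$|\langle w_{i,l},e_k\rangle|\le c_{ik}\quad(k<l),\qquad|\langle w_{i,l},v\rangle|\le c_{il}\quad(v\in\mathcal C_l). \tag{4.6}$$

Indeed, the first bound, (a) and (4.2) show that the inner product with a generator of index $j\le l$ has modulus at most $c_{ij}$. By (b) this is at most $c_{il}$. The second bound in turn gives the first for $l+1$.

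*4) The next answer.* Let $t<N$. If $|x_t|>\rho$, then (4.3) gives (4.4) for $l=t$ with $v_t=0$.

Otherwise let $y$ minimize $\psi_t(y)+|x_t-y|^2/2$. Every subgradient of $\psi_t$ at $y$ has the form $v'+\beta y$ with $v'\in\mathcal C_t$ and $\beta\ge0$. Hence

$$y=\alpha x_t-v,\qquad0<\alpha\le1,\quad v\in\mathcal C_t.$$

By (4.5), $|\langle e_l,y\rangle|\le\delta$ for $l\ge t$. For $t\le i<N$, relations (4.5) and (4.6) now give

$$\begin{aligned}\varphi_i(y)-\varphi_{i+1}(y)&=\langle d_i-d_{i+1},y+\theta\rangle+\sum_{l<t}c_{il}\big(|\langle e_l,y\rangle|-\delta\big)_++K\delta\\&\ge\langle w_{i,t},y+\theta\rangle-\delta\sum_{l<t}c_{il}+K\delta\\&\ge\gamma_i-\gamma_{i+1}-c_{it}.\end{aligned}$$

This is nonnegative by (b) and (c). Thus $\psi_N(y)=\psi_t(y)$. Since $\psi_N\ge\psi_t$ everywhere, $y$ is also the minimizing point for $f(x_t)$. So $\nabla f(x_t)=(1-\alpha)x_t+v$, which proves (4.4).

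*5) The output.* Put $w=w_{N,N}$. By (4.6), $|w|^2\le B_{NN}$, and $\varphi_N(y)\ge\langle w,y+\theta\rangle-(N+1)K\delta$ for all $y$. If $|x_N|\le\rho$, then by (4.5)

$$f(x_N)\ge\langle w,x_N+\theta\rangle-\tfrac12|w|^2-(N+1)K\delta\ge\gamma_N-\tfrac12B_{NN}-(N+2)K\delta.$$

If $|x_N|>\rho$, the final bound follows from (4.3). Outside our event we use $f\ge0$. The worst case over $U$ is at least the average over $U$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. □

The following family of examples reduces the bound to a scalar problem.

**Theorem 4.2.** Let $F_0,\dots,F_N>0$ satisfy $F_{i+1}\le\Phi(F_i)$. Put $a_i=F_i-F_{i+1}/(1+F_i)\ge0$, choose $\gamma_N>0$, and let $\gamma_i=\gamma_{i+1}+a_i$. If

$$\frac{\gamma_N^2}{F_N}+\sum_{i<N}\frac{\gamma_i^2+a_i}{1+F_i}\le R^2, \tag{4.7}$$

then $M_N\ge\gamma_N-F_N/2$.

*Proof.* Put $P_i=\prod_{l<i}(1+F_l)$ and $u_i=F_i/P_i$, so that $u_i-u_{i+1}=a_i/P_i$ for $i<N$. Set $u_{N+1}=0$. Define $\mu_0=1/F_0$ and $\mu_i=P_i(1/u_i-1/u_{i-1})\ge0$ for $1\le i\le N$. By induction,

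$$\sum_{l\le j}\mu_l=\frac{P_j}{u_j}-\sum_{l<j}P_l^2.$$

With orthonormal vectors $b_0,\dots,b_N$ take $d_i=u_i\sum_{l\le i}\sqrt{\mu_l}\,b_l$. Then (4.1) gives $B_{ij}=u_iP_j$ and $c_{ij}=(u_i-u_{i+1})P_j$. Hence (a) and (b) hold, $c_{ii}=a_i$ for $i<N$, and $B_{NN}=F_N$.

Define $\theta=\sum\theta_lb_l$ by

$$\sqrt{\mu_0}\,\theta_0=\frac{\gamma_0}{u_0},\qquad\sqrt{\mu_{i+1}}\,\theta_{i+1}=\frac{\gamma_{i+1}}{u_{i+1}}-\frac{\gamma_i}{u_i}.$$

If $\mu_{i+1}=0$, then $a_i=0$, the right side vanishes, and we take $\theta_{i+1}=0$. Thus $\langle d_i,\theta\rangle=\gamma_i$, and (c) holds with equality.

We have $\theta_0^2=\gamma_0^2/F_0$. For $a_i>0$, expanding the square gives

$$\theta_{i+1}^2=\frac1{P_{i+1}}\Big(\frac{\gamma_{i+1}^2}{u_{i+1}}-\frac{\gamma_i^2}{u_i}+\frac{a_i^2}{u_i-u_{i+1}}\Big)=\frac{\gamma_{i+1}^2}{F_{i+1}}-\frac{\gamma_i^2}{F_i}+\frac{\gamma_i^2+a_i}{1+F_i}.$$

The outer members agree for $a_i=0$ as well. So $|\theta|^2$ is the left side of (4.7), and Theorem 4.1 applies. □

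## 5. THE EXACT MINIMAX ERROR

**Theorem 5.1.** For all $L,R,\sigma>0$ and $N\ge1$:

1) If $LR/\sigma\le R_N$, then $M_N=V_N$. This value is attained by $x_0=0$, $x_{t+1}=x_t-(\kappa_t/L)o_t$, where the $\kappa_t$ are given by (2.2) with $sT_0=LR/\sigma$.

2) If $LR/\sigma>R_N$, then $M_N>V_N$.

*Proof.* Apply Theorem 4.2 with $F_i=G_i$ and $\gamma_N=\gamma$. All $a_i$ vanish, and by (2.3) the left side of (4.7) is $\gamma^2/G_0=R^2$. Thus $M_N\ge V_N$ for every $R$. Theorem 3.1 now gives 1).

Let $R>R_N$. Then $X_0>2$, so $\kappa_0>3/2$ and $T_0>4$. For small $\xi>0$ take vectors $d,\theta$ in a plane with

$$|d|=s,\qquad|\theta|=R,\qquad\langle d,\theta\rangle=sR-\xi,$$

and put

$$d_0=\frac{d+\theta}2-\frac{|\theta-d|}{2s}\,d,\qquad d_1=\dots=d_N=d.$$

Using $|\theta-d|=R-s+\xi/(R-s)+O(\xi^2)$ and $R=sT_0$, we find

$$\langle d,d_0\rangle=s^2-\frac{T_0\,\xi}{2(T_0-1)}+O(\xi^2),\qquad\langle d_0-d,\theta\rangle=\frac{T_0(T_0-2)\,\xi}{2(T_0-1)}+O(\xi^2).$$

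The point $d_0$ lies on the circle with diameter $[d,\theta]$. Hence $c_{00}=\langle d_0-d,d_0\rangle=\langle d_0-d,\theta\rangle>0$. This gives (a), and it gives (c) for $i=0$.

For $i\ge1$ we have $B_{i0}=\langle d,d_0\rangle\in(0,s^2)$ and

$$B_{ij}=\Phi^{j-1}\big(s^2+\langle d,d_0\rangle^2\big)\qquad(1\le j\le i\le N).$$

So $c_{ij}=0$ for $1\le i<N$, and (b) and (c) hold throughout. Theorem 4.1 yields

$$M_N\ge sR-\xi-\tfrac12\Phi^{N-1}\big(s^2+\langle d,d_0\rangle^2\big).$$

At $\xi=0$ the right side is $V_N$. Since $(\Phi^{N-1})'(G_1)=T_1$ and $T_1s^2=\kappa_0$, its derivative there is

$$-1+\frac{\kappa_0T_0}{2(T_0-1)}.$$

This is positive precisely when $X_0>2$, which proves 2). □

## 6. THE CASE OF SMALL NOISE

**Theorem 6.1.** There are absolute constants $c,C,C_0>0$ such that, whenever $C_0\sqrt N\le LR/\sigma\le N^{3/2}/C_0$,

$$c\,\frac{LR^2}{N^2}\log\frac{\sigma N^{3/2}}{LR}\ \le\ M_N-V_N\ \le\ C\,\frac{LR^2}{N^2}\log\frac{\sigma N^{3/2}}{LR}.$$

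*Proof.* We take $C_0$ sufficiently large, and first show that

$$G_N\le1,\qquad\frac1{2N}\le G_0\le\frac2N. \tag{6.1}$$

For the value of $s$ with $G_N=1$, relation (2.3) gives $G_0\le2/N$. By (2.5), the corresponding radius is $T_0G_0^2/s^3\ge e^{-1}(N/2)^{3/2}$. Our radius is smaller, which proves both upper bounds. Next, (2.3) and (2.5) give $s^{-2}\le N+R^{-1/2}s^{-3/2}$. If $s^2<1/(2N)$, this forces $s>R/4\ge1$, a contradiction.

By (6.1), $\gamma=Rs$ is within a factor $\sqrt2$ of $R/\sqrt N$. Both $\gamma$ and $N/\gamma$ are therefore large, and $N\gamma/2\le T_0\le2N\gamma$. We must show that $M_N-V_N$ has order

$$E=\frac{\gamma^2}N\log\frac N\gamma.$$

*Lower bound.* Put $H_i=\gamma/(8(i+\gamma))$ for $i<N$, and $H_N=0$. In Theorem 4.2 take $F_i=\max\{G_i,H_i\}$ and some $\gamma_N\ge\gamma$. If $G_i\ge H_i$, then $a_i=0$. In either case

$$a_i\le H_i-H_{i+1}+H_iH_{i+1}.$$

Summing, and using $\sum_{j\ge i}H_jH_{j+1}\le\gamma H_i/8$ and $\gamma\ge8$, we obtain

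$$\gamma_i\le\gamma_N+(1+\gamma/8)H_i\le\gamma_N(1+H_i/4).$$

In particular $\sum a_i\le\gamma_N^2$. For $0\le H\le1/8$ we have $(1+H/4)^2/(1+H)\le1-H/3$. By (2.3) and (6.1), the left side of (4.7) is therefore at most

$$\gamma_N^2\Big(\frac1{G_N}+N+1-\frac13\sum_iH_i\Big)\le\gamma_N^2\Big(\frac1{G_0}+\log(2N)+1-\frac\gamma{24}\log\frac N\gamma\Big).$$

Put $Z=(\gamma/48)\log(N/\gamma)$. Since $\gamma$ and $N/\gamma$ are large, $1+\log(2N)\le Z$, and the bound is at most $\gamma_N^2(1/G_0-Z)$. For $\gamma_N=\gamma(1+G_0Z/2)$ this does not exceed $\gamma^2/G_0=R^2$. Hence

$$M_N\ge V_N+\tfrac12\gamma G_0Z\ge V_N+E/192.$$

*Upper bound.* We replace the steps of (3.1) with large gains by an accelerated phase of the kind used in [4].

The gains decrease with $t$. Let $k$ be the number of them that exceed $1$. Then $k<N$, because $\kappa_{N-1}=G_{N-1}\le1$. From $N\gamma/2\le T_0\le1+2k\gamma+2N$ we get $k\ge N/8$. By (2.5) and (6.1),

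$$1<\kappa_{k-1}^2\le T_k^2G_k^2\le T_kG_N^2\le eT_kT_0G_0^2,\qquad\text{so}\quad T_0/T_k\le e\gamma^2. \tag{6.2}$$

Put $\tau=T_k-1$, $\lambda=\sqrt{\tau/T_0}$ and $A=(1-\lambda)T_0$. Since $A\le2N\gamma\le k^2/4$, there is $b\le k/2$ for which the weights $\alpha_t=\min\{t/2,b\}$, $t=1,\dots,k$, have sum $A$. Their partial sums satisfy $A_t\ge t\alpha_t/2$. Hence $b\le2A/k\le32\gamma$ and $\alpha_t^2/A_t\le2\alpha_t/t\le1$. Also $0\le kb-A\le b^2$. It follows that

$$\sum_t\alpha_t^2\le bA\le\frac{A^2}k+b^3,\qquad\sum_t\frac{\alpha_t^4}{A_t}\le2b^2\sum_t\min\Big\{\frac12,\frac{32\gamma}t\Big\}=O\Big(\gamma^3\log\frac N\gamma\Big). \tag{6.3}$$

Start from $y_0=z_0=0$ and $A_0=0$. For $t=1,\dots,k$ query the point $p_t=(A_{t-1}y_{t-1}+\alpha_tz_{t-1})/A_t$. With the answer $o$, put

$$z_t=z_{t-1}-\alpha_to,\qquad y_t=p_t-(\alpha_t^2/A_t)\,o.$$

Write $g=\nabla f(p_t)$. Smoothness, convexity and (2.1) give, conditionally on the past,

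$$\begin{aligned}A_t\mathsf Ef(y_t)&\le A_tf(p_t)-\alpha_t^2|g|^2+\frac{\alpha_t^4}{2A_t}(|g|^2+1),\\A_tf(p_t)&\le A_{t-1}f(y_{t-1})+\alpha_tf^*+\alpha_t\langle g,z_{t-1}-x^*\rangle,\\\tfrac12\mathsf E|z_t-x^*|^2&\le\tfrac12|z_{t-1}-x^*|^2-\alpha_t\langle g,z_{t-1}-x^*\rangle+\frac{\alpha_t^2}2(|g|^2+1).\end{aligned}$$

In their sum the coefficient of $|g|^2$ is nonpositive. Summing over $t$ and using (6.3), we get

$$\mathsf E\Big\{A(f(y_k)-f^*)+\tfrac12|z_k-x^*|^2\Big\}\le\frac{R^2}2+\frac{A^2}{2k}+O(T_0E).$$

Now set $x_k=(1-\lambda)y_k+\lambda z_k$. Testing the envelope at $(1-\lambda)y_k+\lambda x^*$ shows that $f_\tau(x_k)-f^*$ is at most the expression in braces divided by $T_0$. Thus

$$\mathsf Ef_\tau(x_k)-f^*\le\frac{R^2}{2T_0}+\frac{(\sqrt{T_0}-\sqrt\tau)^2}{2k}+O(E).$$

Replacing $\tau$ by $T_k$ on the right costs at most $\sqrt{T_0/T_k}/k$, which is $O(E)$ by (6.2). Furthermore,

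$$\frac{(\sqrt{T_0}-\sqrt{T_k})^2}k\le\sum_{t<k}\big(\sqrt{T_t}-\sqrt{T_{t+1}}\big)^2\le\sum_{t<k}\frac{\kappa_t^2}{T_{t+1}}.$$

Continue from $x_k$ with the recursion in (3.1) for the remaining $N-k$ calls. These gains are at most $1$, so (3.3) applies. By (2.6), $\mathsf Ef(x_N)-f^*\le V_N+O(E)$. □

**Corollary 6.1.** There is no constant $C$ such that $M_N\le\sigma R/\sqrt N+CLR^2/N^2$ for all $L,R,\sigma,N$.

*Proof.* Take $L=\sigma=1$ and $R=N$, so that the proposed bound is $\sqrt N+C$. In the definition of $V_N$ insert the trial value $s^2=1/(N+N^{1/4})$. By (2.3), $\Phi^N(s^2)\le N^{-1/4}$, and so $V_N\ge\sqrt N-N^{-1/4}$. For large $N$, Theorem 6.1 gives $M_N\ge\sqrt N-N^{-1/4}+(c/2)\log N$. □

## 7. SOME GENERALISATIONS

The noise in Section 4 does not depend on the query, but its law changes with time. The exact formula also holds for a time-invariant oracle, and it extends to parallel queries.

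**Theorem 7.1.**

1) The bound $M_N\ge V_N$, with equality for $LR/\sigma\le R_N$, remains true if the noise must have the form $\eta_t=\eta(x_t,\xi_t)$ with independent, identically distributed $\xi_t$.

2) Suppose there are $N$ rounds of $p$ simultaneous queries, with conditionally independent noises satisfying (2.1). Then the minimax error is at least $V_N(L,R,\sigma/\sqrt p)$, with equality if $\sqrt p\,LR/\sigma\le R_N$.

*Proof.* The upper bounds follow from Theorem 3.1, in case 2) by averaging $p$ answers at one point.

For the lower bounds take $|\theta|=R$, $d=s\theta/R$, and orthonormal vectors $e_{jk}\perp\theta$ with $0\le j<N$. In the proof of Theorem 4.1 replace the family $\varphi_i$ by the single function

$$\varphi(y)=\langle d,y+\theta\rangle+\sum_{j,k}h_j\big(|\langle e_{jk},y\rangle|-\delta\big)_+ .$$

Call $e_{jk}$ active at $x$ if $|\langle e_{jk},x\rangle|>\delta$. Drop the inactive terms and argue as in step 4. This shows that $\nabla f(x)=\beta x+v$, where $v$ is a combination of $d$, with coefficient in $[0,1]$, and of the active $e_{jk}$, with coefficients of modulus at most $h_j$. By (4.5), only directions already used as noise can be active at a query of norm at most $\rho$.

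As in step 3, start from $w=d$. After each answer add to $w$ the multiple of the new noise direction that makes it orthogonal to the sum of $v$ and the noise. Step 5 then gives the bound $sR-G_N/2$, provided that each coefficient added has modulus at most the corresponding $h_j$ and that finally $|w|^2\le G_N$. We check these two facts.

In case 1) let $h_j=G_j$ and $1\le k\le D$. Use no noise if $|x|>\rho$. Otherwise put

$$Q(x)=s^2+\sum_{e_{jk}\text{ active at }x}G_j^2,$$

and let $j(x)$ be the least $j<N$ with $G_j\ge Q(x)$, or $N-1$ if there is none. The noise is $\pm e_{j(x),k}$ with a uniform sign and a uniform index $k$. With probability at least $1-N^2/D$, all indices drawn are distinct. On this event, induction gives $Q(x_t)\le s^2+\sum_{l<t}G_l^2=G_t$ and $j(x_t)\le t$. The new coefficient has modulus $|\langle w,v\rangle|\le Q(x_t)\le G_{j(x_t)}$. Both facts follow, and we let $D\to\infty$ last.

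In case 2) normalize $\sigma^2=p$, let $h_j=G_j/\sqrt p$, and use the noise $\pm\sqrt p\,e_{tk}$ for query $k$ of round $t$. By induction, $|\langle w,v\rangle|\le s^2+\sum_{l<t}ph_l^2=G_t$ in round $t$. Each new coefficient therefore has modulus at most $h_t$, and finally $|w|^2\le G_N$. □

## 8. CONCLUSION

For fixed $L,R,\sigma>0$ and unrestricted dimension, Theorem 5.1 gives the minimax error exactly for all but finitely many $N$. In that range the finite-step gain optimization advocated in [1] yields the best of all algorithms. Unlike the gains in [1], the optimal gains here are computed for a given horizon.

For $LR/\sigma>R_N$ we have not determined the exact value. Theorem 6.1 gives the order of its distance from $V_N$ in the stated range. For $R_N<LR/\sigma<C_0\sqrt N$ we have shown only that this distance is positive. For $LR/\sigma>N^{3/2}/C_0$ the classical order $LR^2/N^2$ applies, and the sharp constant when $LR/\sigma$ is comparable to $N^{3/2}$ remains open.

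## REFERENCES

[1] J. Markl: Recursive estimation as an optimally controlled process. Kybernetika *21* (1985), 4, 272–286.

[2] N. F. Marshall and O. Mickelin: An optimal scheduled learning rate for a randomized Kaczmarz algorithm. arXiv:2202.12224.

[3] A. S. Nemirovski and D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York 1983.

[4] G. Lan: An optimal method for stochastic composite optimization. Math. Programming *133* (2012), 365–397.

[5] D. Kim and J. A. Fessler: Optimized first-order methods for smooth convex minimization. Math. Programming *159* (2016), 81–107.

[6] Y. Drori: The exact information-based complexity of smooth convex minimization. J. Complexity *39* (2017), 1–16.

[7] B. Grimmer and Q. Shen: Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

[8] L. Condat and P. Richtárik: Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.

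[9] B. Woodworth and N. Srebro: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems *29* (2016).

[10] Y. Drori and A. B. Taylor: Efficient first-order methods for convex minimization: a constructive approach. Math. Programming *184* (2020), 183–220.
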